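# Boosting Conditional Probability Estimators from Sampled Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional probability estimator with average total variation loss $\eta$ can be boosted to one whose loss is about $\eta$ on almost every instance, provided that the booster sees the conditional distribution of each training instance. We ask how many sampled labels per instance it takes to replace that distribution. With $k$ classes, the answer for boosters that make polynomially many calls to the base learner is $\Theta(k/\log k)$. Above this threshold, sampled labels are as good as the distribution. Below it, no such booster improves on Markov's inequality, however many instances it sees. With exponentially many calls, in contrast, one label per instance and a dimension-free sample size suffice. The loss then doubles, and we show that the factor of two is optimal.

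## Introduction

In multiclass learning, each instance $x$ carries a distribution $p^x$ over $k$ labels. Gutfreund et al. (2014) considered boosting a base learner that estimates the map $x\mapsto p^x$ with average loss $\eta$ under every weighting of the instances. By Markov's inequality, a single call gives loss above $\rho$ on at most an $\eta/\rho$ fraction of the instances. Their algorithm, `Adacond`, is designed to drive this fraction to zero. It must be told $p^x$ at each training instance, and they remark that $p^x$ could be estimated from ordinary labeled data.

Estimating $p^x$ takes $\Theta(k)$ labels of the same instance. It is not clear that a booster needs anywhere near this many. It can pool evidence across instances, and it can amplify a faint signal by discarding most of its sample. For example, two equal labels are a hundred times likelier when $p^x$ is uniform on $k/100$ classes than when it is uniform on all $k$. A booster with two labels per instance can therefore concentrate on instances of the first kind, although telling the two kinds apart at a given instance takes order $\sqrt k$ labels. How many labels per instance does boosting really need?

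**Main results** Suppose the base learner uses $m$ examples and the booster sees $r$ labels per instance. Fix $0<\eta<\rho<1$.

- With $r=O(k/\log k)$, a number of calls independent of $m$ and $k$ reduces the probability of loss above $\rho$ to any fixed $\epsilon>0$ (Theorem 2).
- With $r\le ck/\log k$, reducing it to any fixed $\epsilon<\eta/\rho$ takes $\exp(\Omega(m/(r\log 2r)))$ calls. This holds for every sample size and every way of combining hypotheses (Theorem 5).
- With $r=1$ and $\rho>2\eta$, every fixed $\epsilon>0$ is attainable from $O(m)$ examples and $e^{O(m)}$ calls, with no dependence on $k$ (Theorem 3). For no fixed $r$ can the factor 2 be lowered, even with two classes (Theorem 9).

The main technical step is Lemma 7. It gives a $k/\log k$ lower bound for estimating total variation distance that remains valid after conditioning on any sequence of labels, however improbable.

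**Related work** Qian and Ge (2026) boost conditional probability estimators using geometric medians. Like Gutfreund et al., they observe the target vectors. In binary classification, Kalai and Servedio (2005) and Diakonikolas et al. (2021) show that label noise limits the accuracy of efficient black-box boosting. We borrow their device of a base learner that is unhelpful on every query the booster can find.

Estimating the distance to a known distribution takes $\Theta(k/\log k)$ samples (Valiant and Valiant 2011; Jiao, Han, and Weissman 2018). We use the upper bound as a subroutine. The lower bound says that *typical* samples are uninformative, and the example above shows why a statement of that kind does not constrain a booster. Our strengthening uses moment matching, as in Wu and Yang (2016), on square nodes like those of Špalek (2008). Bouland et al. (2017) prove related unbounded-error lower bounds for statistical distance in a query model.

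Bousquet, Kane, and Moran (2019) attain the optimal factor 2 for improper selection among unconditional densities. Kale, Shaeiri, and Talwar (2026) attain it with optimal sample size, using multiplicative weights. Lemma 4 is a conditional variant of that idea, in the style of defensive forecasting (Vovk, Takemura, and Shafer 2005). Our algorithms also draw on boosting by filtering (Freund 1995), smooth boosting (Servedio 2003), and the practice of building a finite class by running a learner on all candidate inputs (Hopkins et al. 2022).

## Preliminaries

To avoid questions of measurability, we take the instance space to be $\mathcal X=\mathbb N$. Let $\Delta$ be the set of distributions on $[k]$, where $k\ge2$, and let $\|\cdot\|=\frac12\|\cdot\|_1$. Hypotheses and the target $p:x\mapsto p^x$ are maps from $\mathcal X$ to $\Delta$.

An *$(\eta,m)$-base learner* for $p$ is a possibly randomized map $A$ from $(\mathcal X\times[k])^m$ to hypotheses with the following property. For every distribution $Q$ on $\mathcal X$, if $S$ consists of $m$ independent pairs with $X\sim Q$ and $Y\sim p^X$, then
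$$\mathbf E\sum_x Q(x)\,\|A(S)(x)-p^x\|\le\eta .$$
Different calls use independent randomness.

An *$r$-label booster* receives $n$ independent examples. Each consists of an instance $X\sim D$ and $r$ independent draws from $p^X$. The sample size $n$ may depend on $k$, $m$ and the accuracy parameters, but not on $D$, $p$ or $A$. The booster calls $A$ as a black box, adaptively and on arbitrary inputs, including invented ones. It may output any hypothesis $f$. We measure
$$\operatorname{err}_\rho(f)=D\{x:\|f(x)-p^x\|>\rho\}.$$
One call on $m$ examples gives $\mathbf E\operatorname{err}_\rho\le\eta/\rho$.

Besides standard concentration inequalities, we use the following result.

**Distance estimation** (Valiant and Valiant 2011; Jiao, Han, and Weissman 2018). *For each $\delta>0$ there is a $C_\delta$ such that, for every $k\ge2$ and every known $q\in\Delta$, one can estimate $\|q-q'\|$ to within $\delta$, with probability at least $2/3$, from $\lceil C_\delta k/\ln k\rceil$ independent draws from an unknown $q'\in\Delta$.*

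## The boosting algorithms

Both algorithms are built on the procedure in Figure 1. It reserves the last label of each example for the base learner. We write $\xi$ for the rest of the example, together with any private random bits. We write $x$ for the instance in $\xi$, and $P$ for the law of $\xi$.

```
Input: integers J, T; base learner A; a score d(h, ξ) in [0,1]
Initialize: λ := sqrt(8 ln(J) / T),  R_0 := 0
For t = 1 to T:
  1. draw m fresh batches, each of J examples
  2. from each batch select one example, with probability
     proportional to exp(λ R_{t-1}(ξ))
  3. call A on the selected instances and their reserved labels,
     obtaining h_t
  4. R_t(ξ) := R_{t-1}(ξ) + d(h_t, ξ)
Output: (h_1 + ... + h_T) / T
```

Figure 1: The procedure `BatchBoost`.

**Lemma 1.** *Let $0<\delta,\beta<1/2$, $J=\lceil\beta^{-1}\ln(2/\delta)\rceil$ and $T=\lceil \ln J/(2\delta^2)\rceil$. Suppose that every fixed hypothesis $h$ satisfies*
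$$P\big\{\,\big|d(h,\xi)-\|h(x)-p^x\|\big|>\delta\big\}\le\frac{\delta}{JT}.\tag{1}$$
*Then the output $g$ of* `BatchBoost` *satisfies $\mathbf E\operatorname{err}_{\eta+6\delta}(g)\le3\beta$.*

*Proof.* Given the earlier rounds, the examples selected in round $t$ are independent, with a common law $Q_t\le JP$. The selection ignores the reserved labels, so the guarantee of $A$ applies. By (1), the variable $s_t=\mathbf E_{\xi\sim Q_t}d(h_t,\xi)\in[0,1]$ has conditional mean at most $\eta+2\delta$. By the Azuma–Hoeffding inequality,
$$\frac1T\sum_t s_t\le\eta+3\delta\tag{2}$$
except with probability $e^{-2\delta^2T}\le1/J\le\beta$.

Fix a run satisfying (2). For independent $\xi_1,\dots,\xi_J\sim P$, put
$$\Gamma_t=\mathbf E\ln\Big(\frac1J\sum_j e^{\lambda R_t(\xi_j)}\Big).$$
Hoeffding's lemma, applied to the selection within a batch, gives $\Gamma_t-\Gamma_{t-1}\le\lambda s_t+\lambda^2/8$. Also $\Gamma_0=0$ and $\Gamma_T\ge\lambda\mathbf E\max_jR_T(\xi_j)-\ln J$. Hence
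$$\mathbf E\max_j\frac{R_T(\xi_j)}T\le\eta+3\delta+\sqrt{\frac{\ln J}{2T}}\le\eta+4\delta .$$
This forces $P\{R_T/T>\eta+5\delta\}\le\beta$. Otherwise $\eta+5\delta<1$, and the left side would be at least $(\eta+5\delta)(1-e^{-\beta J})>\eta+4\delta$.

By (1), all $T$ scores are accurate to within $\delta$ outside a set of $P$-measure at most $\delta/J\le\beta$. Convexity of the norm now gives $\operatorname{err}_{\eta+6\delta}(g)\le2\beta$. Adding the probability that (2) fails completes the proof. □

### Many labels per instance

**Theorem 2.** *For $0<\epsilon,\gamma<1/2$, there is a booster with $\mathbf E\operatorname{err}_{\eta+\gamma}(f)\le\epsilon$ that uses*
$$r=O_\gamma\Big(\frac{k}{\log k}\log\frac1\epsilon\Big),\qquad n=O\Big(\frac{m}{\epsilon\gamma^2}\log^2\frac1{\epsilon\gamma}\Big),$$
*and $O(\gamma^{-2}\log\frac1{\epsilon\gamma})$ calls.*

*Proof.* Apply Lemma 1 with $\delta=\gamma/6$ and $\beta=\epsilon/3$. Split the unreserved labels into $O(\log(JT/\delta))$ groups of size $\lceil C_\delta k/\ln k\rceil$. Estimate $\|h(x)-p^x\|$ from each group, and let $d(h,\xi)$ be the median, clipped to $[0,1]$. Hoeffding's inequality gives (1). The procedure uses $mTJ$ examples and $T$ calls. □

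### One label per instance

With a single label, the booster cannot compute a score. It can, however, try every selection that a score might have led to.

**Theorem 3.** *For $0<\epsilon,\gamma<1/2$, there is a $1$-label booster with $\mathbf E\operatorname{err}_{2\eta+\gamma}(f)\le\epsilon$ that uses*
$$n=O\Big(\frac{m}{\epsilon\gamma^4}\log^2\frac1{\epsilon\gamma}\Big)$$
*examples and $(\epsilon\gamma)^{-O(m)}$ calls. The constants do not depend on $k$.*

The next lemma lets us combine the resulting candidates without knowing which of them is good.

**Lemma 4.** *Let $\mathcal F$ be a finite set of hypotheses, let $b\ge0$, and put $\Phi_g(x,q)=(\|q-g(x)\|-b)_+$. From $N$ examples with one label each, one can construct a hypothesis $f$ such that for every $g\in\mathcal F$,*
$$\mathbf E\,\Phi_g(X,f(X))^2\le2\,\mathbf E\,\Phi_g(X,p^X)^2+\frac{16\ln|\mathcal F|}N,$$
*where $X\sim D$ is independent of the examples.*

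*Proof.* Start with weights $w_1(g)=1/|\mathcal F|$. In step $t$, for each $x$, let $q_t(x)$ minimize the convex function $\frac12\sum_gw_t(g)\Phi_g(x,\cdot)^2$ over $\Delta$. By first-order optimality, there are subgradients $v_g(x)$ of $\frac12\Phi_g(x,\cdot)^2$ at $q_t(x)$ such that
$$\sum_gw_t(g)\langle v_g(x),\,q_t(x)-e_y\rangle\le0\quad\text{for all }y\in[k],\tag{3}$$
where $e_y$ is the $y$th unit vector. By the chain rule, $\|v_g(x)\|_\infty\le\frac12\Phi_g(x,q_t(x))$.

On the example $(X_t,Y_t)$, put
$$z_{t,g}=\langle v_g(X_t),q_t(X_t)-e_{Y_t}\rangle,\qquad w_{t+1}(g)=w_t(g)(1+z_{t,g}/4).$$
We have $|z_{t,g}|\le\Phi_g(X_t,q_t(X_t))\le1$, so the weights stay positive. By (3), their sum never increases. Therefore $\sum_t\ln(1+z_{t,g}/4)\le\ln|\mathcal F|$ for every $g$.

Condition on the past and on $X_t=x$, and write $q=q_t(x)$. The subgradient inequality gives
$$\mathbf Ez_{t,g}=\langle v_g(x),q-p^x\rangle\ge\tfrac12\Phi_g(x,q)^2-\tfrac12\Phi_g(x,p^x)^2 .$$
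Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbf E\ln(1+z_{t,g}/4)\ge\tfrac1{16}\Phi_g(x,q)^2-\tfrac18\Phi_g(x,p^x)^2 .$$
Take expectations and sum over $t$. By convexity, $f=\frac1N\sum_tq_t$ satisfies the claim. □

*Proof of Theorem 3.* Let $\delta=\gamma/13$ and $\beta=\epsilon\delta^2/24$, and take $J,T$ from Lemma 1. Draw the batches of all $T$ rounds. In each round, call $A$ on all $J^m$ ways of selecting one example per batch. Let $\mathcal F$ consist of all averages of $T$ outputs, one from each round. Then $\ln|\mathcal F|\le mT\ln J$.

For the analysis only, run `BatchBoost` on these batches with the exact score $d(h,\xi)=\|h(x)-p^x\|$, answering its calls with the recorded outputs. Its selection in round $t$ is independent of the randomness of $A$ in that round, so Lemma 1 applies. Its output $g$ lies in $\mathcal F$ and satisfies $\mathbf E\operatorname{err}_b(g)\le3\beta$, where $b=\eta+6\delta$.

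The booster applies Lemma 4 to $\mathcal F$ with $N=\lceil64\,mT\ln J/(\epsilon\delta^2)\rceil$ fresh examples. These are independent of $\mathcal F$ and $g$, so
$$\mathbf E\,\Phi_g(X,f(X))^2\le6\beta+\epsilon\delta^2/4=\epsilon\delta^2/2 .$$
Thus $\|f(X)-g(X)\|\le b+\delta$ except with probability $\epsilon/2$. Also $\|g(X)-p^X\|\le b$ except with probability $3\beta\le\epsilon/2$. Since $2b+\delta=2\eta+\gamma$, the error bound follows. The booster uses $mTJ+N$ examples and $TJ^m$ calls. □

## Lower bounds

### Below the threshold

**Theorem 5.** *Let $0<\eta<\rho<1$ and $0<\epsilon<\eta/\rho$. There is a $c>0$, depending only on these numbers, with the following property. Suppose $1\le r\le ck/\ln k$ and $m\ge1/c$. Then for every $r$-label booster, of any sample size, that makes at most*
$$c\exp\Big(\frac{cm}{r\ln 2r}\Big)$$
*calls, there are $D$, $p$ and an $(\eta,m)$-base learner for $p$ on which $\mathbf E\operatorname{err}_\rho(f)>\epsilon$.*

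Remark: For $r=1$ and large enough $k$, this shows that the exponential dependence on $m$ in Theorem 3 is necessary.

We first construct two scalar distributions. Beyond matching their low moments, we need to control all the higher ones, because a booster can wait for instances on which a label repeats many times.

**Lemma 6.** *Let $a\ge4$ and let $L\ge3$ be odd. There are probability measures $\mu_0$ on $[1,a^2L^2]$ and $\mu_1$ on $[0,a^2L^2]$ whose moments $M_i(\ell)=\int w^\ell\,d\mu_i$ satisfy:*

*(a) $M_0(\ell)\ge M_1(\ell)>0$ for all integers $\ell\ge0$, with $M_0(\ell)=M_1(\ell)$ for $\ell\le L$;*

*(b) $M_0(1)\le1+7/a$ and $\mu_1\{0\}\ge1-3/a$;*

*(c) $M_0(\ell+1)\le31a^2L\ell\,M_0(\ell)$ for all integers $\ell\ge1$.*

*Proof.* Take the $L+3$ nodes $0,1,a,z_1,\dots,z_L$, where $z_j=a^2j^2$. Let $K$ be the product of the nonzero nodes, and give the node $z$ the weight
$$\psi(z)=K\Big/\prod_{z'\ne z}(z-z').$$
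Then $K^{-1}\sum_z\psi(z)z^\ell$ is the divided difference of $z^\ell$ at the nodes. It vanishes for $\ell\le L+1$. For larger $\ell$ it is the complete homogeneous symmetric polynomial of degree $\ell-L-2$ in the nodes, which is nonnegative.

The signs of $\psi$ alternate. It is positive exactly at $1$ and at the $z_j$ with $j$ odd, and $\psi(0)=-1$. Its positive and negative parts have the same mass, which is at least $1$. Normalize them to obtain $\mu_0$ and $\mu_1$, respectively. This proves (a).

For $z\ne0$ we have $|\psi(z)|=\prod_{z'\ne0,z}z'/|z-z'|$. Therefore
$$|\psi(a)|=\frac1{a-1}\prod_{j=1}^L\Big(1-\frac1{aj^2}\Big)^{-1}\le\frac1{(a-1)(1-\pi^2/(6a))}\le\frac{5}{2a},$$
and
$$|\psi(z_j)|=\frac{2a\,c_j}{(z_j-1)(z_j-a)}\le\frac{4a}{z_j^2},\qquad\text{where } c_j=\frac{(L!)^2}{(L-j)!\,(L+j)!}\le1.\tag{4}$$
It follows that $\sum_jz_j|\psi(z_j)|\le7/a$ and $\sum_j|\psi(z_j)|\le7/a^3\le1/(2a)$. These estimates give (b).

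For (c), put $\omega_j=\psi(z_j)z_j^\ell$ for odd $j$, and let $\Omega$ be their sum. The $c_j$ decrease, and for $3\le j\le L$,
$$\frac{c_j}{c_{j-1}}=\frac{L-j+1}{L+j}\le e^{-j/(2L)},\qquad\Big(\frac{z_j}{z_{j-2}}\Big)^\ell\le e^{4\ell/(j-2)}\le e^{12\ell/j}.$$
By the identity in (4), for odd $j\ge3$,
$$\omega_{j-2}\ge\omega_j\,e^{j/(2L)-12\ell/j}\ge\omega_j\Big(1+\frac j{2L}-\frac{12\ell}j\Big).$$
Multiplying by $j$ and rearranging,
$$\frac{j^2\omega_j}{2L}\le12\ell\,\omega_j+j(\omega_{j-2}-\omega_j).$$
Summation by parts bounds the sum of the last terms by $3\Omega$. Including $j=1$, we obtain
$$\sum_{j\text{ odd}}j^2\omega_j\le\big(1+2L(12\ell+3)\big)\Omega\le31L\ell\,\Omega.$$
Since $M_0(\ell+1)/M_0(\ell)=\big(\psi(1)+a^2\sum_jj^2\omega_j\big)/\big(\psi(1)+\Omega\big)$, this proves (c). □

Let $u$ be the uniform distribution on $[k]$. For a prior $\pi_i$ on $\Delta$, draw $q\sim\pi_i$ and then $r$ independent labels $\mathbf y$ from $q$. We write $P_i$ for the law of $\mathbf y$.

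**Lemma 7.** *Let $0<\tau<1$ and $1\le r\le\tau^3k/(50000\ln k)$. There are priors $\pi_0,\pi_1$ on $\Delta$ such that:*

*(i) $P_0(\mathbf y)\ge(1-\tau)P_1(\mathbf y)>0$ for every $\mathbf y\in[k]^r$;*

*(ii) $\mathbf E_{\pi_0}\big[\|q-u\|\,\big|\,\mathbf y\big]\le\tau$ for every $\mathbf y\in[k]^r$;*

*(iii) $\pi_1\{q_j>0\}\le\tau$ for every $j\in[k]$.*

*Proof.* Let $a=14/\tau$, and let $L$ be the least odd integer with $L\ge\ln k$. The hypothesis implies $3\le L\le4\ln k$ and
$$a^2Lr/k\le\tau/62.\tag{5}$$
Take $\mu_0,\mu_1$ from Lemma 6. Write $|W|=\sum_jW_j$, and draw $W\in[0,\infty)^k$ from the tilted product measure
$$Z_i^{-1}\,|W|^r\,\mu_i^{\otimes k}(dW),$$
where $Z_i$ is the normalizing constant. Let $\pi_i$ be the law of $q=W/|W|$.

The tilt cancels the denominator of the likelihood. If label $j$ occurs $\ell_j$ times in $\mathbf y$, the joint law of $(W,\mathbf y)$ is $Z_i^{-1}\prod_jW_j^{\ell_j}\mu_i(dW_j)$, with $0^0=1$. Consequently
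$$P_i(\mathbf y)=Z_i^{-1}\prod_jM_i(\ell_j).\tag{6}$$
Moreover, given $\mathbf y$, the $W_j$ are independent, with laws proportional to $w^{\ell_j}\mu_i(dw)$.

(i) By (6) and Lemma 6(a), $P_0(\mathbf y)\ge(Z_1/Z_0)P_1(\mathbf y)>0$. The two products in (6) agree whenever $\max_j\ell_j\le L$. Summing over such $\mathbf y$ gives $Z_1/Z_0\ge P_0\{\max_j\ell_j\le L\}$. Under $\pi_0$ we always have $q_j\le a^2L^2/k$, so by (5),
$$P_0\{\max_j\ell_j>L\}\le k\binom rL\Big(\frac{a^2L^2}k\Big)^L\le k\Big(\frac{ea^2Lr}k\Big)^L\le k(\tau/e)^L\le\tau .$$

(ii) Under $\pi_0$ every $W_j$ is at least $1$, so $\|q-u\|\le1-k/|W|\le|W|/k-1$. The posterior mean of $W_j$ is $M_0(\ell_j+1)/M_0(\ell_j)$. Apply Lemma 6(b) when $\ell_j=0$ and Lemma 6(c) otherwise. Since $\sum_j\ell_j=r$,
$$\mathbf E\big[\|q-u\|\,\big|\,\mathbf y\big]\le\frac7a+\frac{31a^2Lr}k\le\tau .$$

(iii) By symmetry, $P_1\{\ell_j>0\}\le r/k$. Given $\ell_j=0$, the law of $W_j$ is $\mu_1$. Hence $\pi_1\{q_j>0\}\le r/k+3/a\le\tau$. □

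*Proof of Theorem 5.* For $\delta>0$, put
$$\tau=\delta^2,\qquad\theta=\rho+\delta,\qquad\alpha=(1-\tau)(\eta-5\delta)/\theta.$$
As $\delta\to0$ we have $\alpha\to\eta/\rho$. Fix $\delta<\eta/5$ so small that $\theta\le1$ and $\alpha(1-\delta)-2\delta>\epsilon$. We will take $c\le\tau^3/50000$, which also ensures $m\ge\delta^{-2}$.

Let $k'\ge2$ be the least integer with $r\le\tau^3k'/(50000\ln k')$. Then $k'\le k$ and $k'=O_\delta(r\ln2r)$. The target will use only the first $k'$ labels. From now on, $u$, $\pi_0$ and $\pi_1$ refer to Lemma 7 on $[k']$.

*The target.* Let $\pi$ be the law of $\tilde q=(1-\theta)u+\theta q$, where $q\sim(1-\alpha)\pi_0+\alpha\pi_1$. We establish two properties of $\pi$.

Given $r$ labels drawn from $q$, the posterior probability of the component $\pi_1$ is at most $\alpha/(1-\tau)$, by (i). By (ii), the posterior mean of $\|\tilde q-u\|=\theta\|q-u\|$ is then at most $\theta\alpha/(1-\tau)+\tau\le\eta-4\delta$. Labels from $\tilde q$ can be generated from labels from $q$, by independently replacing each with a draw from $u$ with probability $1-\theta$. By the tower property, for every sequence $\mathbf y$ of $r$ labels drawn from $\tilde q$,
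$$\mathbf E\big[\|\tilde q-u\|\,\big|\,\mathbf y\big]\le\eta-4\delta.\tag{7}$$

Next, fix $v\in\Delta$ and let $B$ be the support of $q$. Then $\|\tilde q-v\|\ge\tilde q(B)-v(B)\ge\theta-v(B)$. Under $\pi_1$, (iii) gives $\mathbf Ev(B)\le\tau$, so $v(B)<\delta$ with probability at least $1-\delta$. Thus
$$\pi\{\|\tilde q-v\|>\rho\}\ge\alpha(1-\delta)\quad\text{for every }v\in\Delta.\tag{8}$$

Draw the values $p^x$ independently from $\pi$. Let $D$ be uniform on at least $(n+1)^2/\delta$ points.

*The base learner.* Let $s=\lceil k'/\delta^2\rceil$. For an input $S$, let $m_x$ be the number of occurrences of $x$, and call $x$ *frequent* if $m_x\ge s$. Define $\hat h_S(x)$ to be the empirical distribution of the labels of $x$ in $S$ if $x$ is frequent, and $u$ otherwise. Put
$$\varphi(x)=\|p^x-u\|-(\eta-4\delta),\qquad V(S)=\sum_{x:\,m_x<s}\frac{m_x}m\,\varphi(x).$$
The learner $A$ returns $p$ if $V(S)>\delta$, and $\hat h_S$ otherwise.

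We check that $A$ is an $(\eta,m)$-base learner for every realization of $p$. Fix $Q$, and define
$$E_1=\sum_{x:\,m_x\ge s}Q(x)\|\hat h_S(x)-p^x\|,$$
$$E_2=\Big|\sum_x\Big(Q(x)-\frac{m_x}m\Big)\varphi(x)\Big|,\qquad E_3=\sum_{x:\,m_x\ge s}\Big|Q(x)-\frac{m_x}m\Big|.$$
Since $|\varphi|\le1$, the $Q$-average loss of $\hat h_S$ is at most
$$E_1+\eta-4\delta+\sum_{x:\,m_x<s}Q(x)\varphi(x)\le\eta-4\delta+V(S)+E_1+E_2+E_3 .$$
Whichever output $A$ chooses, its loss is therefore at most $\eta-3\delta+E_1+E_2+E_3$.

An empirical distribution of at least $s$ draws on $k'$ labels has expected error at most $\frac12\sqrt{k'/s}$, so $\mathbf EE_1\le\delta$. A variance bound gives $\mathbf EE_2\le m^{-1/2}\le\delta$. By Cauchy–Schwarz and $\Pr[m_x\ge s]\le mQ(x)/s$,
$$\mathbf EE_3\le\sum_x\sqrt{\frac{Q(x)}m}\sqrt{\frac{mQ(x)}s}=s^{-1/2}\le\delta .$$
The expected loss is thus at most $\eta$.

*The booster.* Let $X_0\sim D$ be a test instance. With probability at least $1-\delta$, the test instance and the $n$ training instances are all distinct. On this event, condition on these instances, the training labels and the booster's random bits. The $p^x$ remain independent, and $p^{X_0}$ still has law $\pi$. Every $\varphi(x)$ has conditional mean at most $0$. For a training instance this is (7), and for any other instance it follows by averaging (7).

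Run the booster with the oracle $S\mapsto\hat h_S$ in place of $A$. This oracle does not involve $p$. The queries and the output $\hat f$ of this run are therefore fixed by the conditioning. By (8), $\|\hat f(X_0)-p^{X_0}\|>\rho$ with probability at least $\alpha(1-\delta)$.

For each query $S$ of this run, $V(S)$ is a sum of independent terms with nonpositive means. Their ranges have lengths at most $m_x/m$, and $\sum_{m_x<s}(m_x/m)^2\le s/m$. By Hoeffding's inequality,
$$\Pr[V(S)>\delta]\le e^{-2\delta^2m/s}\le e^{-\delta^4m/k'} .$$
Since $k'=O_\delta(r\ln2r)$, we may choose $c$ so that there are at most $\delta e^{\delta^4m/k'}$ queries. Then, except with probability $\delta$, the learner $A$ answers each of them with $\hat h_S$, and the real run outputs $f=\hat f$.

Removing the conditioning gives $\mathbf E\operatorname{err}_\rho(f)\ge\alpha(1-\delta)-2\delta>\epsilon$ on average over $p$. The same inequality therefore holds for some fixed $p$. □

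Theorems 2 and 5 together answer the question of the Introduction.

**Corollary 8.** *Fix $0<\eta<\rho<1$ and $0<\epsilon<\eta/\rho$. The least number of labels per instance with which $\mathbf E\operatorname{err}_\rho\le\epsilon$ can be guaranteed for all $m$, using a number of calls polynomial in $m$, is $\Theta(k/\log k)$. The same holds if the number of calls must be bounded independently of $m$, or is allowed to be $e^{o(m)}$.*

### The factor of two

Finally, we show that the loss $2\eta$ in Theorem 3 cannot be improved. Here the base learner is a fixed, explicit algorithm, so the number of calls plays no role.

**Theorem 9.** *Let $k=2$, $0<\eta\le1/4$, $0<\rho<2\eta$ and $r\ge1$. There is an $\epsilon_0>0$ such that the following holds for all sufficiently large $m$. Every $r$-label booster, with any sample size and any number of calls, has $\mathbf E\operatorname{err}_\rho(f)\ge\epsilon_0$ for some $D$, $p$ and $(\eta,m)$-base learner for $p$.*

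*Proof.* Identify a distribution with the probability of its first label, so that the norm becomes absolute value. Choose $\delta>0$ with $2\eta-3\delta>\max(\rho,\delta)$, and let $m\ge\delta^{-2}$.

Let $A$ return the constant hypothesis equal to the frequency of the first label in its input. Suppose the values of $p$ lie in an interval of length $2\eta-2\delta$. Under any $Q$, their mean absolute deviation is at most their standard deviation, and hence at most $\eta-\delta$. The frequency estimates their mean with expected error at most $\delta$. So $A$ is an $(\eta,m)$-base learner for every such $p$.

Put $z_\pm=\frac12\pm(2\eta-3\delta)\in[0,1]$. Take distinct points $t_0,\dots,t_r$ in $[\frac12-\delta,\frac12+\delta]$, with Lagrange basis polynomials $l_0,\dots,l_r$. Let $\pi_\pm$ give mass $\kappa$ to $z_\pm$ and mass $\frac1{r+1}-\kappa\,l_j(z_\pm)$ to each $t_j$. For small $\kappa>0$ these are probability measures, each supported in an interval of length $2\eta-2\delta$. By Lagrange interpolation, they give the same integral to every polynomial of degree at most $r$. They therefore induce the same law on $r$ labels.

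Choose a sign uniformly at random, and draw all $p^x$ independently from the corresponding prior. Let $D$ be uniform on so many points that, with probability at least $1/2$, the training instances and a test instance $X_0$ are all distinct. Condition on any such choice of instances. The labels are independent of the sign and of $p^{X_0}$. Since $A$ is a fixed algorithm, $f(X_0)$ is independent of $p^{X_0}$ as well.

Now $p^{X_0}$ equals each of $z_+$ and $z_-$ with probability $\kappa/2$, and no number is within $\rho$ of both. Hence $\mathbf E\operatorname{err}_\rho(f)\ge\kappa/4$ on average over $p$, and so for some fixed $p$. □

## References

Bouland, A.; Chen, L.; Holden, D.; Thaler, J.; and Vasudevan, P. N. 2017. On the power of statistical zero knowledge. In *FOCS*.

Bousquet, O.; Kane, D.; and Moran, S. 2019. The optimal approximation factor in density estimation. In *COLT*.

Diakonikolas, I.; Impagliazzo, R.; Kane, D.; Lei, R.; Sorrell, J.; and Tzamos, C. 2021. Boosting in the presence of Massart noise. In *COLT*.

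Freund, Y. 1995. Boosting a weak learning algorithm by majority. *Information and Computation* 121(2):256–285.

Gutfreund, D.; Kontorovich, A.; Levy, R.; and Rosen-Zvi, M. 2014. Boosting conditional probability estimators. In *ISAIM*.

Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2022. Realizable learning is all you need. In *COLT*.

Jiao, J.; Han, Y.; and Weissman, T. 2018. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64(10).

Kalai, A. T., and Servedio, R. A. 2005. Boosting in the presence of noise. *Journal of Computer and System Sciences* 71:266–290.

Kale, S.; Shaeiri, A.; and Talwar, K. 2026. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

Qian, J., and Ge, S. 2026. $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866.

Servedio, R. A. 2003. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research* 4:633–648.

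Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Valiant, G., and Valiant, P. 2011. The power of linear estimators. In *FOCS*.

Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. In *AISTATS*.

Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62(6).
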